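\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Att}{Att}

\title{Global Pattern Selection in Causal Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which pattern does a randomly initialized Transformer end up with when it does not collapse? Existing descriptions hold near the collapsed state or assume that tokens are interchangeable. We give a global answer for causal Transformers at infinite width, with any positional encoding, multi-head softmax attention, a nonlinear feed-forward network, and Pre-LN or Post-LN. If the logit that a token gives to itself has no content term, the token Gram matrix converges with depth, from every nonsingular input, to one matrix determined by the architecture. The mechanism is a Schwarz--Pick lemma: given the earlier tokens, a block strictly contracts the next one in a hyperbolic metric. For the usual relative encodings, one explicit number decides whether the limit has rank one or full rank. The limiting similarity of two prompts depends only on their lengths and on the length of their common prefix, so prompts are arranged as a tree. For the ordinary softmax with a dominant feed-forward branch, we show that uniqueness persists at small logit scale or small attention gain. With rotary encoding at any logit scale, only a bounded initial segment of the input can be remembered. Examples show that uniqueness can fail if either causality or the condition on the diagonal is dropped.
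\end{abstract}

\section{Introduction}

An untrained Transformer already arranges its tokens in a particular way, and learning starts from that arrangement. The best understood outcome is \emph{rank collapse}, in which all tokens become equal~\citep{dong,noci}. Turan, Abel and Ovsjanikov~\citep{turan} asked what replaces it in a block that keeps Positional Encoding (PE), Multi-Head Attention (MHA) and the Feed-Forward Network (FFN). They call the answer the \emph{dynamical prior} of the architecture, and describe it through a dispersion relation and amplitude equations.

Both tools are expansions around the collapsed state, and the second requires tied weights and a nearly critical gain. A network at initialization has independent layers, need not be near criticality, and receives inputs that are far from collapse. This leaves the global question open. Do the tokens settle into a pattern at all? If so, is it chosen by the architecture or by the input?

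We study this question for causal Transformers at infinite width. The state is then the Gram matrix of the $N$ tokens. It follows a nonlinear recursion in about $N^2/2$ variables, and the mask removes the permutation symmetry that would reduce it to a scalar one. Our main observation is that this recursion has a hyperbolic geometry. Describe a token by its projection on the span of the earlier tokens and by its distance to that span. This is a point of an upper half-space, and a Transformer block contracts the Poincar\'e metric there.

We obtain three results. (1) When the diagonal logits are content-free, a single pattern attracts all nonsingular inputs, with no smallness assumption and including at criticality (Sec.~\ref{sec:geometry}). (2) We determine exactly when this pattern is collapsed, and show that across prompts it is a function of the prefix tree (Sec.~\ref{sec:shape}). (3) We extend uniqueness to the ordinary softmax under conditions that do not depend on the context length, and give two counterexamples that delimit the theory (Sec.~\ref{sec:softmax}).

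\section{Related Work}

\textbf{Signal propagation and kernel recursions.}
In a wide network without attention, the cosine of two inputs follows a scalar recursion given by a power series~\citep{poole,daniely}. Joudaki and Hofmann~\citep{joudaki} proved that it has a globally attracting fixed point. Attention couples the entries of the Gram matrix, through kernels derived by Hron et al.~\citep{hron}. Depth analyses of Transformers reduce this system to a common or average cosine~\citep{cowsik,giorlandino,li}. We treat the whole matrix.

\textbf{Transformers as dynamical systems.}
With fixed weights, self-attention produces clusters~\citep{geshkovski}. For causal masks, Karagodin, Polyanskiy and Rigollet~\citep{karagodin} prove collapse under identity values by exploiting the triangular structure, as we also do. With resampled weights, depth limits have been used to study synchronization and antipodal states~\citep{fedorov,koubbi,agazzi}. Most recently, Scardala et al.~\citep{scardala} found the exponent that separates local collapse from non-collapse for random attention and FFN layers, in fixed dimension and without mask or PE. Their theorem does not identify the state reached on the non-collapsing side. To our knowledge, global convergence to a non-collapsed pattern has not been proved before for a random Transformer with all these components.

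\textbf{Invariant metrics.}
Avelin and Karlsson~\citep{avelin} studied deep limits of networks through nonexpansive maps. Our use of positive kernels is the one in Pick's form of the Schwarz lemma~\citep{agler}. The approximate fixed points and invariant horoballs of App.~\ref{app:main} come from Denjoy--Wolff theory~\citep{wolff,beardon}. What we add is the half-space on which a Transformer block acts, and the passage from one token to the whole sequence when the limit may be singular.

\section{Setup: Token Geometry in a Wide Random Transformer}
\label{sec:setup}

\paragraph{Transformer architecture.}
The input consists of $N$ tokens in $\R^d$ of norm $\sqrt d$, and $\mathrm{LN}(x)=\sqrt d\,x/|x|$. There are $d/d_h$ heads of fixed dimension $d_h$. With queries $q_i=Q_hx_i$ and keys $k_j=K_hx_j$,
\begin{equation}
A^h_{ij}=\operatorname{softmax}_j\big(b^h_{ij}+\langle q_i,R^h_{ij}k_j\rangle\big),
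\qquad
\mathrm{MHA}_i=\sum_h\sum_jA^h_{ij}O_hV_hx_j .
\label{eq:attention}
\end{equation}
The biases $b^h_{ij}\in[-\infty,\infty)$ and matrices $R^h_{ij}\in\R^{d_h\times d_h}$ are arbitrary, provided each row of $b^h$ has a finite entry. The heads are divided evenly among finitely many types $(b^h,R^h)$. This covers the absence of PE, sliding windows, ALiBi~\citep{alibi} and RoPE~\citep{rope}. We write $a^h_{ij}=\operatorname{softmax}_j(b^h_{ij})$ for the purely positional weights. Unless stated otherwise the model is \emph{causal}: $b^h_{ij}=-\infty$ for $j>i$.

The FFN is $W_2\phi(W_1x)$, where $\phi:\R^s\to\R$ acts on $d$ groups of $s$ coordinates ($s=2$ for gated units). We assume that $\phi$ is locally Lipschitz, has a polynomially bounded gradient, and is not affine. All weights are independent centered Gaussians, resampled at each layer. Their variance is $1/d$, except for the entries of $O_h$, which have variance $\alpha/d$ with $\alpha>0$. A block applies $F=\mathrm{MHA}$ and then $F=\mathrm{FFN}$, either as $X\mapsto\mathrm{LN}(X+F(X))$ (Post-LN) or as $X\mapsto X+F(\mathrm{LN}(X))$ (Pre-LN).

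\paragraph{The Gram recursion.}
For a Gram matrix $G$, let $\widehat G_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$. The two branches have kernels
\[
\A(G)=\E\big[A^h\,\widehat G\,(A^h)^\top\big],
\qquad
\varphi(c)=\E[\phi(g)\phi(g')].
\]
In the first, $h$ is a uniformly random type, and $(q_i)$, $(k_i)$ are independent Gaussian families with covariance $\widehat G\otimes I_{d_h}$. In the second, $g$ and $g'$ are standard Gaussian vectors with correlation $c$. Let $P_\beta(G)$ be the correlation matrix of $G+\beta\A(G)$, and let $f[\cdot]$ denote entrywise application. For Post-LN, set
\[
f(c)=\frac{c+\varphi(c)}{1+\varphi(1)},\qquad
\T(G)=\T_\ell(G)=f[P_\alpha(G)],\qquad \epsilon_\ell=1,\qquad \bar r=1 .
\]
For Pre-LN, set $f=\varphi$, $t_\ell=\ell+1/f(1)$, $\epsilon_\ell=1/t_{\ell+1}$, $\bar r=f(1)+\alpha$, and
\[
\T(G)=\alpha\A(G)+f[\widehat G],\qquad
\T_\ell(G)=\alpha\A(G)+f[P_{\alpha/t_\ell}(G)] .
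\]
By the Hermite expansion of $\phi$~\citep{daniely}, in both cases $f(c)=\sum_mf_mc^m$ with $f_m\ge0$, $f'(1)<\infty$, and $f_m>0$ for some $m\ge2$.

\begin{proposition}[Infinite width]
\label{prop:width}
Fix the matrix $\widehat G_0$ of input cosines, and define
\begin{equation}
G_0=f(1)\widehat G_0,\qquad
G_{\ell+1}=(1-\epsilon_\ell)G_\ell+\epsilon_\ell\T_\ell(G_\ell).
\label{eq:recursion}
\end{equation}
With or without a causal mask, the cosines of the tokens after $\ell$ blocks converge in probability to $\widehat G_\ell$ as $d\to\infty$.
\end{proposition}

This is a standard law of large numbers (compare~\citep{hron}), recalled in App.~\ref{app:width}. Let $\mathcal S$ be the compact convex set of positive semidefinite matrices with diagonal entries in $[f(1),\bar r]$. The maps $\T$ and $\T_\ell$ are continuous and preserve $\mathcal S$. Moreover $\T_\ell\to\T$ uniformly and $\sum_\ell\epsilon_\ell=\infty$. By causality, the leading $n\times n$ block evolves on its own for every $n$.

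\paragraph{The collapsed state.}
The matrix $\bar r\one\one^\top$ is always a fixed point of $\T$. More generally, if the first two tokens are equal they stay equal, so a global statement must exclude some inputs. We call an input \emph{admissible} if $G_\ell$ is nonsingular for some $\ell$. All linearly independent inputs are admissible. So are the prompts of Sec.~\ref{sec:tree}, which may contain repeated symbols.

\section{The Hyperbolic Geometry of a Transformer Block}
\label{sec:geometry}

In this section and the next we assume that the diagonal logits are content-free:
\begin{equation}
R^h_{ii}=0\qquad\text{for all $i$ and $h$.}
\label{eq:diag}
\end{equation}
The off-diagonal logits are unrestricted, so attention remains a nonlinear function of the query and of all earlier keys. The condition costs nothing in a head whose diagonal is masked, and it holds in a purely positional head. Sec.~\ref{sec:softmax} treats the ordinary softmax, which does not satisfy it.

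\subsection{A block contracts each token relative to its past}

Realize an $n\times n$ matrix $G\in\mathcal S$ by vectors $x_1,\dots,x_n$. Let $y$ be the projection of $x_n$ on the span $E$ of $x_1,\dots,x_{n-1}$, and call $\zeta(G)=\dist(x_n,E)$ the \emph{height} of token $n$. The matrices of $\mathcal S$ with a given leading $(n-1)\times(n-1)$ block form a \emph{fiber}, on which $(y,\zeta)\in E\times[0,\infty)$ are coordinates. The Poincar\'e distance $d_{\mathbb H}$ of this half-space is given by
\[
\cosh d_{\mathbb H}(G,G')=\frac{|y-y'|^2+\zeta^2+\zeta'^2}{2\zeta\zeta'} .
\]

\begin{theorem}[Schwarz--Pick lemma for a block, simplified]
\label{thm:pick}
Assume Eq.~\ref{eq:diag}. If $G\ne G'$ lie in the same fiber and have positive heights, then
\[
d_{\mathbb H}(\T G,\T G')<d_{\mathbb H}(G,G').
\]
The full statement and proof are in App.~\ref{app:pick}.
\end{theorem}

Each component has a geometric role. A positional head rescales the token and translates it within $E$, which is an isometry. Normalization projects onto a hemisphere, which is totally geodesic. The FFN acts on $y$ by a power series that sends a ball into a ball, and its nonlinearity makes the contraction strict. The dependence of the softmax on the query acts as another such power series. A block may stretch Euclidean distances, but it stretches heights by more.

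\subsection{The architecture selects a single pattern}

\begin{theorem}[Global pattern selection]
\label{thm:main}
Consider a causal Pre-LN or Post-LN Transformer satisfying Eq.~\ref{eq:diag}, with any $N$, $\alpha$, $\phi$, mask and PE. There is a fixed point $G_\star$ of $\T$ such that
\[
G_\ell\longrightarrow G_\star\qquad\text{for every admissible input.}
\]
If $G_\star$ is nonsingular, the error is $O(e^{-c\ell})$ for Post-LN and $O(\ell^{-c})$ for Pre-LN, where $c>0$ depends only on the architecture.
\end{theorem}

Thus the dynamical prior of such a network is one matrix. Admissible inputs cannot lead to oscillation or chaos of the token geometry, nor to a choice between stable patterns.

The proof (App.~\ref{app:main}) adds one token at a time. Contraction alone does not suffice. The earlier tokens only converge, their span may lose dimension in the limit, and the new token may tend to the boundary, where the metric is infinite. We handle these cases together by trapping the orbit in a shrinking family of convex sets.

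\section{The Shape of the Selected Pattern}
\label{sec:shape}

\subsection{Tokens merge or become linearly independent}

Let $m_n=\E[(A^h_{nn})^2]$, evaluated at the collapsed state, and define
\[
\Lambda_n=f'(1)\,\frac{1+\alpha m_n}{1+\alpha}\quad\text{(Post-LN)},
\qquad
\Lambda_n=\frac{f'(1)+\alpha m_n}{f(1)+\alpha}\quad\text{(Pre-LN)}.
\]
We say that the \emph{FFN dominates} if $f'(1)>f(1)+\alpha$.

\begin{theorem}[Structure of the pattern]
\label{thm:shape}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] All entries of $G_\star$ are nonnegative, and its distinct tokens are linearly independent.
\item[(ii)] $\widehat G_\star=\one\one^\top$ if and only if $\Lambda_n\le1$ for all $n\ge2$.
\item[(iii)] If the FFN dominates, every token of $G_\star$ has height at least a positive constant that depends only on $\alpha$ and $\phi$.
\item[(iv)] If all $R^h_{ij}$ vanish and $f(0)=0$, then for fixed $N$ and $i\ne j$,
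\[
(\widehat G_\star)_{ij}=c\,\alpha\,\E_h\big[a^h(a^h)^\top\big]_{ij}+O(\alpha^2)\qquad(\alpha\to0),
\]
with $c=f_1/(1-f_1)$ for Post-LN and $c=1/(f(1)-f_1)$ for Pre-LN.
\end{enumerate}
\end{theorem}

By (i), a limit of rank $r$ has exactly $r$ distinct tokens. The waves that~\citep{turan} obtains with tied weights place many distinct tokens in a few dimensions, so they do not occur as limits here. The positional symbols $\lambda_h$ of that paper still shape the pattern. For a relative bias of finite range, and away from the first tokens, the matrix in (iv) is a function of $i-j$ with Fourier transform $\E_h|\lambda_h|^2$. The phases, which set wave speeds for tied weights, drop out at this order.

Part (ii) separates activations. For ReLU, $f'(1)=f(1)$, and no PE prevents collapse. For a gated unit $\phi(u,v)=\sigma(u)v$ such as SwiGLU, $\varphi'(1)-\varphi(1)=\E[\sigma'(g)^2]$. Under Pre-LN the FFN then dominates as soon as $\E[\sigma'(g)^2]>\alpha$.

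\subsection{Prompts are arranged as a tree}
\label{sec:tree}

Because Theorem~\ref{thm:main} allows any causal mask, it also compares different sequences. A \emph{prompt} is a word whose first symbol is a start symbol that occurs nowhere else in it. We fix the cosines of the symbol embeddings and assume that distinct symbols are not parallel. A prompt is represented by its last token. We call the PE \emph{regular} if $b^h_{ij}$ and $R^h_{ij}$ depend only on $i-j$, and the bias of some head type is finite and nonincreasing in $i-j\ge0$. This holds for ALiBi, for RoPE, and without PE.

\begin{theorem}[The prefix-tree prior]
\label{thm:tree}
Assume Eq.~\ref{eq:diag} and a regular PE. There is a function $\kappa$, independent of the vocabulary and its embeddings, with the following properties.
\begin{enumerate}
\item[(i)] Let two prompts have lengths $i$ and $j$ and a longest common prefix of length $m$. As $d\to\infty$ and then $\ell\to\infty$, the cosine of their representations tends to $\kappa(i,j,m)$.
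\item[(ii)] $\kappa(n,n,m)$ is nondecreasing in $m$. Hence the limiting distance between normalized representations of prompts of equal length satisfies the ultrametric inequality.
\item[(iii)] If $\Lambda_2\le1$, then $\kappa\equiv1$. If $\Lambda_2>1$, the limiting Gram matrix of the tokens of any prompt has full rank.
\end{enumerate}
\end{theorem}

In the limit, the angle between two prompts records where they first differ and nothing about what follows. Two texts that differ only in their second symbol become as dissimilar as two unrelated texts of the same length. Within one prompt, the second token decides between rank one and rank $N$. The proofs for this section are in App.~\ref{app:shape}.

\section{Past the Content-Free Diagonal: Uniqueness versus Competition}
\label{sec:softmax}

\subsection{The ordinary softmax}

We now drop Eq.~\ref{eq:diag}. When the FFN dominates, the contraction is uniform and can absorb a diagonal term.

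\begin{theorem}[Ordinary softmax]
\label{thm:softmax}
Fix $\tau>0$ and $0<\bar\alpha<f'(1)-f(1)$. There is $\delta>0$, depending only on $\tau$, $\bar\alpha$, $\phi$ and $d_h$, with the following property. Consider a causal Transformer with $\alpha\le\bar\alpha$ and all $\|R^h_{ij}\|\le\tau$. Let $n_0\ge1$, and suppose that
\begin{equation}
\min\big\{\alpha,\ \|R^h_{nn}\|,\ a^h_{nn}\big\}\le\delta\qquad\text{for all $h$ and all $n>n_0$.}
\label{eq:small}
\end{equation}
If two admissible inputs have the same Gram matrix on their first $n_0$ tokens, then $G_\ell-G'_\ell\to0$. If $n_0=1$, all admissible inputs converge to one nonsingular fixed point.
\end{theorem}

The constant $\delta$ depends neither on $N$ nor on the biases. A small logit scale or a small attention gain therefore gives a single pattern at every context length. With RoPE or without PE we have $a^h_{nn}=1/n$, so Eq.~\ref{eq:small} holds with $n_0=\lceil1/\delta\rceil$ at \emph{any} logit scale. Such a decoder can remember the geometry of its first $n_0$ tokens and no more. The proof is in App.~\ref{app:softmax}.

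\subsection{Two sources of competition}

\begin{proposition}[Failure of uniqueness]
\label{prop:counter}
In each of the following Post-LN models with $\alpha=1$, some nonsingular inputs collapse while others stay bounded away from collapse:
\begin{enumerate}
\item[(i)] uniform bidirectional attention, with $N=10$, $R=0$ and $\phi(u,v)=2uv$;
\item[(ii)] causal attention without bias, with $N=2$, $\phi(u,v)=uv$ and $R_{ij}=\tau I$ for large $\tau$.
\end{enumerate}
\end{proposition}

The first model satisfies every hypothesis of Theorem~\ref{thm:main} except causality. The second satisfies every hypothesis except Eq.~\ref{eq:diag}. So neither can be removed from that theorem (App.~\ref{app:counter}).

\section{Conclusion}

A wide causal Transformer with content-free diagonal logits contracts each token, relative to its past, in a hyperbolic metric. Its forward pass therefore selects one pattern. For the usual relative encodings that pattern has rank one or full rank, and it organizes prompts by their common prefixes. These results take the width to infinity before the depth and use independent layers, and the constants in the rates may depend on $N$. The depth needed at long context, and the profile of $\kappa$ as $N\to\infty$, remain open.

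\begin{thebibliography}{99}
\bibitem{agazzi} A. Agazzi, G. Bruno, E. Mosig Garc\'ia, S. Saviozzi, M. Romito. Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898.
\bibitem{agler} J. Agler, J. E. McCarthy. \emph{Pick Interpolation and Hilbert Function Spaces}. AMS, 2002.
\bibitem{avelin} B. Avelin, A. Karlsson. Deep limits and cut-off phenomena for neural networks. arXiv:2104.10727.
\bibitem{beardon} A. F. Beardon. The dynamics of contractions. \emph{Ergodic Theory Dynam. Systems} 17, 1997.
\bibitem{cowsik} A. Cowsik, T. Nebabu, X.-L. Qi, S. Ganguli. Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579.
\bibitem{daniely} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem{dong} Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML, 2021.
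\bibitem{fedorov} L. Fedorov, M. E. Sander, R. Elie, P. Marion, M. Lauri\`ere. Clustering in deep stochastic transformers. arXiv:2601.21942.
\bibitem{geshkovski} B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. NeurIPS, 2023.
\bibitem{giorlandino} A. Giorlandino, S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
\bibitem{hron} J. Hron, Y. Bahri, J. Sohl-Dickstein, R. Novak. Infinite attention: NNGP and NTK for deep attention networks. ICML, 2020.
\bibitem{joudaki} A. Joudaki, T. Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107.
\bibitem{karagodin} N. Karagodin, Y. Polyanskiy, P. Rigollet. Clustering in causal attention masking. NeurIPS, 2024.
\bibitem{koubbi} H. Koubbi, B. Geshkovski, P. Rigollet. Homogenized transformers. arXiv:2604.01978.
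\bibitem{li} S. Li, Y. Tong, H. Wang, T. Hu. Transformers are born biased. arXiv:2602.05927.
\bibitem{noci} L. Noci et al. Signal propagation in transformers: theoretical perspectives and the role of rank collapse. NeurIPS, 2022.
\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
\bibitem{alibi} O. Press, N. A. Smith, M. Lewis. Train short, test long: attention with linear biases enables input length extrapolation. ICLR, 2022.
\bibitem{scardala} M. Scardala, M. Romito, A. Agazzi, G. Bruno. Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652.
\bibitem{rope} J. Su et al. RoFormer: enhanced transformer with rotary position embedding. \emph{Neurocomputing} 568, 2024.
\bibitem{turan} E. Turan, G. Abel, M. Ovsjanikov. Pattern formation in Transformers. arXiv:2609.37921.
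\bibitem{wolff} J. Wolff. Sur une g\'en\'eralisation d'un th\'eor\`eme de Schwarz. \emph{C. R. Acad. Sci. Paris} 182, 1926.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:width}}
\label{app:width}

Divide all inner products in $\R^d$ by $d$, and condition on the input of a sublayer, with Gram matrix $G$. The queries, keys and values of each head are independent Gaussian families with covariance $\widehat G\otimes I_{d_h}$. The Gram matrix of the concatenated head outputs is thus an average of $d/d_h$ independent terms of bounded variance, and its mean is $\A(G)$. Likewise, the Gram matrix of the hidden FFN features is an average of $d$ such terms, with mean $\varphi[\widehat G]$.

Multiplication by the independent output matrix preserves these Gram matrices, up to the factor $\alpha$ for attention, and makes the branch orthogonal to the residual stream. All errors are $O(d^{-1/2})$ in probability. So in the limit the two residual additions add $\alpha\A(G)$ and $\varphi[\widehat G]$ to $G$. These maps are continuous, and induction on the sublayers gives Eq.~\ref{eq:recursion}. For Pre-LN, the limiting Gram matrix after $\ell$ blocks is $t_\ell G_\ell$. \qed

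\section{Full version of Theorem~\ref{thm:pick} and proof}
\label{app:pick}

We work with the first $n\ge2$ tokens. Since
\[
\zeta(G)^2=\min\{v^\top Gv:\ v_n=1\},
\]
both $\zeta^2$ and $\zeta$ are concave, upper semicontinuous, and increasing for the positive semidefinite order. On a fiber, $G\mapsto(y,\zeta)$ is continuous and injective.

For a Hilbert space $E$ and points $\xi=(y,z)$, $\xi'=(y',z')$ of $E\times[0,\infty)$, put
\[
D(\xi,\xi')=\frac{|\xi|^2+|\xi'|^2}2-\langle y,y'\rangle=\frac{|y-y'|^2+z^2+z'^2}{2},
\qquad
\rho(\xi,\xi')=\frac{|\xi-\xi'|}{\sqrt{zz'}} .
\]
When $zz'>0$ we have $\cosh d_{\mathbb H}=D/(zz')=1+\rho^2/2$. The function $D$ remains finite on the boundary. For matrices in one fiber we write $D(G,G')$ and $\rho(G,G')$.

\begin{theorem}[Full version of Theorem~\ref{thm:pick}]
\label{thm:pickfull}
Assume Eq.~\ref{eq:diag}. There are functions $\mu,\mu_\ell:\mathcal S\to(0,\infty)$ such that:
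\begin{enumerate}
\item[(a)] $\zeta(\T G)^2=\mu(G)^2\zeta(G)^2+w(G)^2$ with $w\ge0$, and for $G\ne G'$ in one fiber,
\begin{equation}
D(\T G,\T G')<\mu(G)\mu(G')D(G,G')+w(G)w(G').
\label{eq:pick}
\end{equation}
\item[(b)] $\zeta(\T_\ell G)\ge\mu_\ell(G)\zeta(G)$. If $G^j\to G$, $\zeta(G^j)\to\zeta(G)$ and $\ell_j\to\infty$, then $\mu(G^j)$ and $\mu_{\ell_j}(G^j)$ tend to $\mu(G)$.
\item[(c)] If $G,G'$ lie in one fiber and have heights at least $z_0>0$, then $\rho(\T G,\T G')\le\theta\rho(G,G')$. Here $\theta<1$ depends only on $z_0$, $f$ and an upper bound for $\alpha$.
\item[(d)] $\mu(\bar r\one\one^\top)^2=\Lambda_n$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:pick} follows from (a). With $C=D(G,G')/(\zeta\zeta')\ge1$, the right side of Eq.~\ref{eq:pick} is at most $C(\mu\zeta\,\mu'\zeta'+ww')\le C\,\zeta(\T G)\zeta(\T G')$.

\begin{proof}
Say that $\xi=(y,z)\in E\times[0,\infty)$ \emph{represents} token $n$ of a Gram matrix $G$ if $E$ contains vectors $x_1,\dots,x_{n-1}$ realizing the earlier tokens, $\langle y,x_j\rangle=G_{nj}$, and $|\xi|^2=G_{nn}$. Here $E$ may be larger than the span of the $x_j$. We follow such a point through the block and project on the span only at the end.

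Call a map $S(\xi)=(p(\xi),\mu(\xi)z)$ between subsets of half-spaces a \emph{Pick map} with multiplier $\mu\ge0$ if
\[
D(S\xi,S\xi')\le\mu(\xi)\mu(\xi')D(\xi,\xi').
\]
A Pick map with positive multiplier does not increase $\rho$. Dilations are Pick maps, and multipliers multiply under composition. A sum of Gram matrices is represented by $\xi_1\oplus\xi_2=((y_1,y_2),(z_1^2+z_2^2)^{1/2})$, and $D$ is additive under $\oplus$. By Cauchy--Schwarz, a direct sum of Pick maps is therefore a Pick map, with $\mu^2=\mu_1^2+\mu_2^2$.

\smallskip\noindent\emph{Normalization.}
For $\hat\xi=\xi/|\xi|$,
\[
D(\xi,\xi')=\tfrac12(|\xi|-|\xi'|)^2+|\xi||\xi'|\,D(\hat\xi,\hat\xi').
\]
So normalization is a Pick map with multiplier $1/|\xi|$, and the inequality is strict unless $|\xi|=|\xi'|$. The next two maps act on unit points, for which $D=1-\langle y,y'\rangle$.

\smallskip\noindent\emph{The FFN.}
Let $\Phi(y)=\bigoplus_m\sqrt{f_m}\,y^{\otimes m}$, so that $\langle\Phi(y),\Phi(y')\rangle=f(\langle y,y'\rangle)$. Let
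\[
\psi(c)=\frac{f(1)-f(c)}{1-c}=\sum_{j\ge0}\psi_jc^j,\qquad\psi_j=\sum_{m>j}f_m .
\]
Then $\psi_0,\psi_1>0$ and $\psi(1)=f'(1)$. After $f$ is applied entrywise, token $n$ is represented by $S\xi=(\Phi(y),\psi(|y|^2)^{1/2}z)$, and
\[
D(S\xi,S\xi')=f(1)-f(\langle y,y'\rangle)=\psi(\langle y,y'\rangle)\,D(\xi,\xi').
\]
The kernel $\Gamma(y,y')=\psi(\langle y,y'\rangle)$ is the sum of $\psi_0+\psi_1\langle y,y'\rangle$ and a positive semidefinite kernel. Comparing $2\times2$ determinants gives
\begin{equation}
\Gamma(y,y)\Gamma(y',y')-\Gamma(y,y')^2\ge\psi_0\psi_1|y-y'|^2 .
\label{eq:gap}
\end{equation}
So the FFN is a Pick map, and the inequality is strict unless $y=y'$.

\smallskip\noindent\emph{Attention.}
Let $E$ be the span of the unit vectors $x_1,\dots,x_{n-1}$, and write $x_n=x=y+ze$ with a fixed unit vector $e\perp E$. Let $q,k:E\oplus\R e\to\R^{d_h}$ be independent linear maps with standard Gaussian entries, and use $q_i=q(x_i)$, $k_i=k(x_i)$ in Eq.~\ref{eq:attention}. The random vectors $o_i=\sum_jA^h_{ij}x_j$ have Gram matrix $\A(G)$ in $L^2$. Let $\Pi$ be the orthogonal projection on the $E$-valued functions of $(h,q|_E,k|_E)$. Its range contains $o_1,\dots,o_{n-1}$. Hence, with $o=o_n$, token $n$ of $\A(G)$ is represented by
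\begin{equation}
\Att(\xi)=\big(\Pi o,\ \|o-\Pi o\|\big).
\label{eq:att}
\end{equation}

We now use Eq.~\ref{eq:diag}. It makes row $n$ of $A^h$ a fixed function of $q(x)$ and of $(h,k_1,\dots,k_{n-1})$. Expand its entries in orthonormal Hermite polynomials, $A^h_{nj}=\sum_\nu A^\nu_jH_\nu(q(x))$. Then
\[
o=\sum_\nu H_\nu(q(x))\,(v_\nu+c_\nu x),\qquad v_\nu=\sum_{j<n}A^\nu_jx_j,\quad c_\nu=A^\nu_n,
\]
where $v_\nu$ and $c_\nu$ depend on $(h,k|_E)$ and not on $x$. The conditional expectations of $H_\nu(q(x))$ and $H_{\nu'}(q(x'))$ given $q|_E$ have inner product $\delta_{\nu\nu'}\langle y,y'\rangle^{|\nu|}$. This is Mehler's formula, applied after resampling $q(e)$ in one factor. Therefore
\begin{align*}
D(\Att\xi,\Att\xi')&=\E\sum_\nu\Big[\frac{|v_\nu+c_\nu x|^2+|v_\nu+c_\nu x'|^2}2-\langle y,y'\rangle^{|\nu|}\langle v_\nu+c_\nu y,v_\nu+c_\nu y'\rangle\Big]\\
&=\Gamma_{\rm att}(y,y')\,D(\xi,\xi'),
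\end{align*}
where
\begin{equation}
\Gamma_{\rm att}(y,y')=\E\sum_\nu\Big[c_\nu^2+\langle v_\nu+c_\nu y,v_\nu+c_\nu y'\rangle\sum_{0\le j<|\nu|}\langle y,y'\rangle^j\Big].
\label{eq:gammaatt}
\end{equation}
The first two derivatives of the softmax in the query are bounded by polynomials in the keys. Thus $\E\sum_\nu|\nu|^2(A^\nu_j)^2$ is bounded uniformly in $G$, and the series converges uniformly. Taking $\xi=\xi'$ shows that $\Att(\xi)$ has squared height $\Gamma_{\rm att}(y,y)z^2$. By the Schur product theorem $\Gamma_{\rm att}$ is positive semidefinite, so $\Att$ is a Pick map.

\smallskip\noindent\emph{Assembling the block.}
For Post-LN, $\T$ is represented by $\xi\mapsto\xi\oplus\sqrt\alpha\Att(\xi)$, followed by normalization and the FFN. For Pre-LN, it is represented by normalization, followed by the direct sum of $\sqrt\alpha\Att$ and the FFN. In both cases the composite $S$ is a Pick map, and each stage has a positive multiplier. Equality in the Pick inequality for $S$ forces the two points entering the normalization to have equal norms and equal normalized $y$-parts. They are then equal, and so $\xi=\xi'$.

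Write $S\xi=(p,\mu\zeta)$ and split $p=y^++\mathbf w$, with $y^+$ in the span of the earlier output tokens and $\mathbf w$ orthogonal to it. Then
\[
\zeta(\T G)^2=\mu^2\zeta^2+|\mathbf w|^2,\qquad
D(\T G,\T G')=D(S\xi,S\xi')+\langle\mathbf w,\mathbf w'\rangle .
\]
This proves (a), with $w=|\mathbf w|$. By the Cauchy--Schwarz argument given after the theorem, this last projection does not increase $\rho$. The same construction for $\T_\ell$ gives $\mu_\ell$ and the inequality in (b).

\smallskip\noindent\emph{The multiplier.}
Let $\gamma=\Gamma_{\rm att}(y,y)$, evaluated at the normalized token, and put
\[
\eta_\beta=\frac{1+\beta\gamma/G_{nn}}{G_{nn}+\beta\A(G)_{nn}} .
\]
For Post-LN, $\mu^2=\eta_\alpha\psi(1-\eta_\alpha\zeta^2)$. For Pre-LN, the squared multiplier is $\alpha\gamma/G_{nn}+\eta_\beta\psi(1-\eta_\beta\zeta^2)$, with $\beta=0$ for $\T$ and $\beta=\alpha/t_\ell$ for $\T_\ell$.

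In Eq.~\ref{eq:gammaatt} we have $|y|^2=1-z^2$ and $|v_\nu+c_\nu y|^2=\sum_{i,j}A^\nu_iA^\nu_j\widehat G_{ij}-c_\nu^2z^2$. The $A^\nu_j$ are bounded continuous functions of the keys, whose law is continuous in $G$. So $\gamma$ is continuous in the pair $(G,\zeta)$, which proves (b). At the collapsed state $o=x=y$ for every query, so $v_\nu+c_\nu y=0$ for $\nu\ne0$. Then $\gamma=\E\sum_\nu c_\nu^2=m_n$, which proves (d).

\smallskip\noindent\emph{Uniform contraction.}
In (c), the last stage of the block acts on unit points of height at least $z_1=z_0/\sqrt{f(1)+\alpha}$. Its kernel is $\Gamma=\psi(\langle y,y'\rangle)$, plus $\alpha\Gamma_{\rm att}$ for Pre-LN. This kernel satisfies Eq.~\ref{eq:gap}. It also satisfies $\Gamma(y,y)\le\bar r/z_1^2$, since a squared height is at most a squared norm. So this stage multiplies $1+\rho^2/2$ by at most $1-c|y-y'|^2$. On unit points of height at least $z_1$ we have $\rho^2\le C|y-y'|^2$. Hence this stage contracts $\rho$ by a fixed factor, and the other stages do not increase it.
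\end{proof}

\section{Singular configurations}
\label{app:rank}

Fix $m\ge2$ with $f_m>0$, and write $P^{\circ m}$ for the entrywise power. The first two lemmas do not use Eq.~\ref{eq:diag}.

\begin{lemma}
\label{lem:tensor}
Let $x_1,\dots,x_r$ be linearly independent unit vectors in a Euclidean space, and let $F$ be the span of the $x_j^{\otimes m}$. A unit vector $x$ with $x^{\otimes m}\in F$ is one of the $\pm x_j$. For unit $x$ near $x_\star=\pm x_j$, we have $\dist(x^{\otimes m},F)\ge c|x-x_\star|$.
\end{lemma}

\begin{proof}
Complete the $x_j$ to a basis, and let $v_i$ be the coordinates of $x$. Tensors in $F$ are diagonal in this basis and supported on the first $r$ indices. So the distance is at least $c|v_j|^{m-1}|v_i|$ for all $i\ne j$, and at least $c|v_i|^m$ for $i>r$. Both claims follow.
\end{proof}

\begin{lemma}[Rank growth]
\label{lem:rank}
Let $(G,G^+)=(G_\ell,G_{\ell+1})$, or let $G=G^+$ be a fixed point of $\T$. Let $P$ be the correlation matrix to which $f$ is applied in this step. Then $\ker G^+\subset\Delta\ker G$ for a positive diagonal matrix $\Delta$. If $\rank G^+=\rank G$, then:
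\begin{enumerate}
\item[(i)] up to signs and repetitions, the tokens $x_i$ of $G$ are linearly independent, and the same holds for the tokens of $P$, with the same repetitions;
\item[(ii)] $x_i=\pm x_j$ implies $\sum_la^h_{il}\hat x_l=\pm\sum_la^h_{jl}\hat x_l$ for every $h$, where $\hat x_l=x_l/|x_l|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $P$ is a positive diagonal rescaling of $G+\beta\A(G)$ for some $\beta\ge0$. For some $c>0$,
\[
G^+\succeq c\,(P+P^{\circ m})\ \ \text{(Post-LN)},\qquad
G^+\succeq c\,(G+\A(G)+P^{\circ m})\ \ \text{(Pre-LN)}.
\]
This gives the first claim. Tensor powers of independent vectors are independent, so
\[
\rank G\le\rank P\le\rank P^{\circ m}\le\rank G^+ .
\]
Suppose these ranks are equal. In both cases $\ker G\subset\ker\A(G)$, and the tokens of $P$ and $G$ satisfy the same linear relations up to positive rescaling. Choose a basis among the tokens of $P$. Their $m$th tensor powers span those of all tokens of $P$, so by Lemma~\ref{lem:tensor} every token of $P$ is a basis vector up to sign.

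Next, $x_i=tx_j$ forces $|t|=1$. For Post-LN, this is because $G$ has unit diagonal. For Pre-LN, it is because $\ker G\subset\ker P^{\circ m}$ and $P^{\circ m}$ has unit diagonal. This proves (i).

If $x_i=\pm x_j$, then $\ker G\subset\ker\A(G)$ gives $o_i=\pm o_j$ almost surely. By continuity this also holds when all queries and keys vanish, which is (ii).
\end{proof}

\begin{lemma}[Boundary fixed points]
\label{lem:boundary}
Assume Eq.~\ref{eq:diag}, and let $G_\star$ be a fixed point with $\zeta(G_\star)=0$. For every $t>0$, all $G$ in its fiber that are close enough to $G_\star$ satisfy $\zeta(\T G)\ge t\,D(\T G,G_\star)$.
\end{lemma}

\begin{proof}
Let $P$ and $P_\star$ be the matrices to which $f$ is applied in $\T G$ and $\T G_\star$. Realize $P$ by fixed earlier tokens and a last token $x$ that depends continuously on $G$. By Lemma~\ref{lem:rank}, the earlier tokens are independent up to signs and repetitions, and the last token $x_\star$ of $P_\star$ is one of them up to sign. Since $\T G\succeq f_mP^{\circ m}$, Lemma~\ref{lem:tensor} gives $\zeta(\T G)\ge c|x-x_\star|$.

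The remaining part of the block, $P\mapsto\T G$, is a Pick map with bounded multiplier followed by a projection. Its vector $\mathbf w$ vanishes at $P_\star$, because $\zeta(G_\star)=0$. Hence
\[
D(\T G,G_\star)\le C\,D(P,P_\star)=\tfrac C2|x-x_\star|^2 .
\]
The claim follows because $x\to x_\star$ as $G\to G_\star$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Call a fixed point of $\T$ \emph{selected} if $\mu\le1$ at each of its leading blocks of size $n\ge2$. We show that a selected fixed point exists and that any selected fixed point attracts every admissible input. In particular, there is exactly one.

We use induction on the number of tokens. For one token, $\T_\ell\equiv\bar r$ and $G_\ell\to\bar r$. Assume the result for $n-1$ tokens, with limit $B_\star$. Let $\mathcal F$ be the fiber over $B_\star$. It is compact, convex and invariant under $\T$, and $\zeta$ and $\mu$ are continuous on it.

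Fix an admissible orbit. By Lemma~\ref{lem:rank}, $G_\ell$ is nonsingular for all large $\ell$. By the induction hypothesis, its set $\Omega$ of limit points is a nonempty compact subset of $\mathcal F$, and $\dist(G_\ell,\mathcal F)\to0$. Distances between matrices are Euclidean in this proof.

\smallskip\noindent\emph{Step 1: a fixed point with $\mu\le1$.}
Let $G^0\in\mathcal F$ be block diagonal, with blocks $B_\star$ and $f(1)$. For $0<s<1$, Brouwer's theorem gives $G^s\in\mathcal F$ with $G^s=(1-s)\T G^s+sG^0$. By concavity,
\[
\zeta(G^s)\ge(1-s)\mu(G^s)\zeta(G^s)+s\sqrt{f(1)} .
\]
Hence $\mu(G^s)<1/(1-s)$. A limit point of $G^s$ as $s\to0$ is a fixed point with $\mu\le1$. From now on $G_\star$ is any such fixed point in $\mathcal F$, and $\zeta_\star,\mu_\star,w_\star$ are the values at $G_\star$. Note that $w_\star=\zeta_\star\sqrt{1-\mu_\star^2}$.

\smallskip\noindent\emph{Step 2: nested convex sets.}
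Write $y_\star=\sum_{j<n}v_jx_j$. The function
\[
L(G)=\tfrac12\big(G_{nn}+(G_\star)_{nn}\big)-\sum_{j<n}v_jG_{nj}
\]
is affine on $\mathcal S$ and equals $D(G,G_\star)$ on $\mathcal F$. Put $t_\star=1/\zeta_\star\in(0,\infty]$. For $0<t<t_\star$, let
\[
\mathcal B_t=\{G\in\mathcal F:\ \zeta(G)\ge tL(G)\}
=\big\{G\in\mathcal F:\ |y-y_\star|^2+(\zeta-t^{-1})^2\le t^{-2}-\zeta_\star^2\big\}.
\]
These sets are compact, and they are convex because $\zeta$ is concave. They decrease to $\{G_\star\}$ as $t\uparrow t_\star$. Their union contains every point of $\mathcal F$ of positive height.

We claim that for each $t$ there is $t'\in(t,t_\star)$ such that $\T$ maps a neighborhood of $\mathcal B_t$ in $\mathcal F$ into $\mathcal B_{t'}$. By compactness it suffices to check this near each $G\in\mathcal B_t$. If $G\ne G_\star$, Eq.~\ref{eq:pick} and Cauchy--Schwarz give
\[
tL(\T G)<\mu_\star\,\mu(G)\zeta(G)+\sqrt{1-\mu_\star^2}\;w(G)\le\zeta(\T G).
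\]
The strict inequality persists near $G$ for some $t'>t$. At $G=G_\star$ with $\zeta_\star>0$, the inequality reads $t\zeta_\star^2<\zeta_\star$ and is again strict. At $G=G_\star$ with $\zeta_\star=0$, we use Lemma~\ref{lem:boundary}.

\smallskip\noindent\emph{Step 3: if $\Omega$ meets some $\mathcal B_t$, then $\Omega=\{G_\star\}$.}
Choose $r>0$ such that $\T$ maps the points of $\mathcal F$ within $2r$ of $\mathcal B_t$ into $\mathcal B_{t'}$. Suppose that $\ell$ is large and $\dist(G_\ell,\mathcal B_t)\le r$. The point of $\mathcal F$ nearest to $G_\ell$ is then within $2r$ of $\mathcal B_t$. By uniform continuity, and because $\T_\ell\to\T$, we get $\dist(\T_\ell G_\ell,\mathcal B_{t'})\le e_\ell$ for a sequence $e_\ell\to0$. The distance to a convex set is convex, so for both $\mathcal B=\mathcal B_t$ and $\mathcal B=\mathcal B_{t'}$,
\[
\dist(G_{\ell+1},\mathcal B)\le(1-\epsilon_\ell)\dist(G_\ell,\mathcal B)+\epsilon_\ell e_\ell .
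\]
If $\Omega$ meets $\mathcal B_t$, the first choice shows that the orbit eventually stays within $r$ of $\mathcal B_t$. The second choice and $\sum\epsilon_\ell=\infty$ then give $\Omega\subset\mathcal B_{t'}$.

Let $\bar t$ be the supremum of those $t$ for which $\Omega$ meets $\mathcal B_t$. If $\bar t<t_\star$, then $\Omega$ meets $\mathcal B_{\bar t}$ by compactness, and the previous paragraph contradicts the definition of $\bar t$. So $\Omega$ meets every $\mathcal B_t$, and is therefore contained in every $\mathcal B_t$.

\smallskip\noindent\emph{Step 4: $\Omega$ meets some $\mathcal B_t$.}
Suppose not. Then $G_\star\notin\Omega$, and on $\Omega$ we have $\zeta=0$ and $L>0$.

We first show that $\zeta(\T G)=0$ for $G\in\Omega$. For Post-LN this holds because $\T G\in\Omega$. For Pre-LN, suppose instead that $\zeta\circ\T\ge c>0$ on a neighborhood $U$ of $G$ in $\mathcal F$. Start at times along which $G_\ell\to G$, and follow the orbit until the product of the factors $1-\epsilon_j$ first falls below $1-s$. For small fixed $s$ these segments stay near $G$. Since $\epsilon_j\to0$, their endpoints accumulate at a point $(1-s)G+sG''$, with $G''$ in the closed convex hull of $\T(U)$. By concavity this point of $\Omega$ has height at least $sc$, a contradiction.

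Thus $w=0$ on $\Omega$, and Eq.~\ref{eq:pick} with $\mu_\star\le1$ gives
\begin{equation}
L(\T G)<\mu(G)L(G)\qquad(G\in\Omega).
\label{eq:escape}
\end{equation}
Put $\lambda_\ell=L(\T_\ell G_\ell)/L(G_\ell)$, which is bounded for large $\ell$. Along any subsequence with $G_\ell\to G\in\Omega$, upper semicontinuity gives $\zeta(G_\ell)\to0=\zeta(G)$. So $\mu_\ell(G_\ell)\to\mu(G)$ by Theorem~\ref{thm:pickfull}(b), while $\lambda_\ell\to L(\T G)/L(G)$. By Eq.~\ref{eq:escape} and compactness, there is $c>0$ with $\mu_\ell(G_\ell)\ge\lambda_\ell+c$ for all large $\ell$. Since $\zeta$ is concave and $L$ is affine,
\[
\frac{\zeta(G_{\ell+1})}{L(G_{\ell+1})}
\ge\frac{1-\epsilon_\ell+\epsilon_\ell\mu_\ell(G_\ell)}{1-\epsilon_\ell+\epsilon_\ell\lambda_\ell}\cdot\frac{\zeta(G_\ell)}{L(G_\ell)}
\ge(1+c'\epsilon_\ell)\frac{\zeta(G_\ell)}{L(G_\ell)} .
\]
The ratio is positive because $G_\ell$ is nonsingular, so it tends to infinity. But $\zeta$ is bounded and $L(G_\ell)$ is eventually bounded below by a positive constant. This contradiction completes the induction.

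\smallskip\noindent\emph{Rates.}
If $G_\star$ is nonsingular, $\T$ is smooth near it. Its differential is block triangular, with one diagonal block for each token. The first block vanishes, and the others have spectral radius less than one by Theorem~\ref{thm:pickfull}(c). In a suitable norm, for large $\ell$,
\[
\|G_{\ell+1}-G_\star\|\le(1-c\epsilon_\ell)\|G_\ell-G_\star\|+\epsilon_\ell\|\T_\ell G_\ell-\T G_\ell\| .
\]
The last term is zero for Post-LN and $O(\ell^{-2})$ for Pre-LN. The stated rates follow. \qed

\section{Proofs for the shape of the pattern}
\label{app:shape}

\subsection{Proof of Theorem~\ref{thm:shape}}

Let $\mathcal K(u)$ be the compact convex set of matrices in $\mathcal S$ all of whose tokens have squared height at least $u$. For $u>0$ these matrices are nonsingular. The next lemma does not use Eq.~\ref{eq:diag}.

\begin{lemma}
\label{lem:height}
Let $\alpha\le\bar\alpha<f'(1)-f(1)$. There is $u_0\in(0,f(1)]$, depending only on $f$ and $\bar\alpha$, such that $\T$ preserves $\mathcal K(u)$ for $u\le u_0$ and every admissible orbit eventually stays in $\mathcal K(u_0)$.
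\end{lemma}

\begin{proof}
The function $g(u)=f(1)-f(1-u)$ is increasing on $[0,1]$, and $g'(0)=f'(1)$. Let $P$ be the matrix to which $f$ is applied. The FFN computation of App.~\ref{app:pick} and the monotonicity of $\zeta$ give, for each token $n\ge2$,
\[
\zeta(\T_\ell G)^2\ge g\big(\zeta(P)^2\big),\qquad
\zeta(P)^2\ge\frac{\zeta(G)^2}{f(1)+\bar\alpha+o(1)} .
\]
For $\T$ the term $o(1)$ is absent. So there are $c,u_0>0$ such that $\zeta(\T_\ell G)^2\ge(1+c)\min\{\zeta(G)^2,u_0\}$ for large $\ell$, and likewise for $\T$. By concavity of $\zeta^2$, a squared height below $u_0$ grows by a factor of at least $1+c\epsilon_\ell$ in one step, and one that has reached $u_0$ does not fall below it. The first token always has squared height at least $f(1)$.
\end{proof}

\noindent\emph{(i)} The recursion preserves entrywise nonnegativity, and the input $\widehat G_0=I$ is admissible. So $G_\star$ is nonnegative. Lemma~\ref{lem:rank}(i) then gives the independence of its distinct tokens.

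\smallskip\noindent\emph{(ii)} The only fixed point with $\widehat G=\one\one^\top$ is $\bar r\one\one^\top$. By Theorem~\ref{thm:pickfull}(d), it is selected exactly when $\Lambda_n\le1$ for all $n\ge2$.

\smallskip\noindent\emph{(iii)} This follows from Lemma~\ref{lem:height}.

\smallskip\noindent\emph{(iv)} At $\alpha=0$ the matrix $f(1)I$ is fixed. The differential of $\T$ there annihilates diagonal perturbations and multiplies off-diagonal ones by $f_1/f(1)<1$. The implicit function theorem gives a smooth branch of nonsingular fixed points. They are selected, since $\zeta\ge\mu\zeta$ at any fixed point. Write $(\widehat G_\star)_{ij}=\alpha t+O(\alpha^2)$ and $S=\E_h[a^h(a^h)^\top]_{ij}$. To first order, the fixed-point equation reads $t=f_1(t+S)$ for Post-LN and $f(1)t=S+f_1t$ for Pre-LN. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

Let $a_{ij}$ be the positional weights of a head type with finite nonincreasing bias $b_0\ge b_1\ge\cdots$. All $a_{ij}$ with $j\le i$ are positive, and $a_{n1}=e^{b_{n-1}}/\sum_{r<n}e^{b_r}$ is strictly decreasing in $n$.

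\smallskip\noindent\emph{(i)} Take one token for each distinct nonempty prefix of the two prompts, ordered so that shorter prefixes come first. Let each attend to its own prefixes, with the PE given by the difference of lengths. This causal Transformer computes the same representations as the original one, and its architecture depends only on $(i,j,m)$. By Theorem~\ref{thm:main}, it remains to show that its input is admissible.

The rank of $G_\ell$ is nondecreasing, so $\rank G_{\ell+1}=\rank G_\ell$ for some $\ell$. Call two prefixes equivalent if their tokens are parallel at this layer. By the inclusion of kernels in Lemma~\ref{lem:rank}, their tokens were parallel at the input, with the same sign. So they end in the same symbol and the sign is positive. In particular, the start symbol is alone in its class. By Lemma~\ref{lem:rank}(i) and (ii), equivalent prefixes give the same total positional weight to every class.

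The weight of the start symbol determines the length, so equivalent prefixes have equal length. A prefix gives positive weight to the class of its parent, so equivalent prefixes have equivalent parents. By induction on the length they are equal. All classes are thus singletons, and $G_\ell$ is nonsingular.

\smallskip\noindent\emph{(ii)} We have $\kappa(n,n,n)=1$, so let $m+1<n$. With a large enough vocabulary, choose two groups of $M$ prompts of length $n$ whose longest common prefixes have length $m+1$ within a group and $m$ across groups. In the limit, the squared distance between the group means of the normalized representations is
\[
\frac2M+2\Big(1-\frac1M\Big)\kappa(n,n,m+1)-2\kappa(n,n,m)\ge0 .
\]
Let $M\to\infty$. The ultrametric inequality follows because common prefix lengths satisfy $m(u,w)\ge\min\{m(u,v),m(v,w)\}$.

\smallskip\noindent\emph{(iii)} At the collapsed state all queries coincide and all keys coincide. The numerator of $A^h_{nn}$ then does not depend on $n$, while its denominator is nondecreasing. So $\Lambda_n\le\Lambda_2$ for $n\ge2$. If $\Lambda_2\le1$, Theorem~\ref{thm:shape}(ii), applied to the Transformer on prefixes, gives $\kappa\equiv1$.

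Let $\Lambda_2>1$, and suppose that the limit for one prompt is singular. By Theorem~\ref{thm:shape}(i) there is a least $n$ with $x_n=x_j$ for some $j<n$, and $x_1,\dots,x_{n-1}$ are independent. Theorem~\ref{thm:shape}(ii) for two tokens gives $n\ge3$. Apply Lemma~\ref{lem:rank}(ii). If $j<n-1$, the coefficient of $\hat x_{n-1}$ gives $a_{n,n-1}=0$. If $j=n-1$, the coefficient of $\hat x_1$ gives $a_{n1}=a_{n-1,1}$. Both are false. \qed

\section{Proof of Theorem~\ref{thm:softmax}}
\label{app:softmax}

Take $u_0$ from Lemma~\ref{lem:height}, and fix a token $n>n_0$ and its past. In Steps 1 and 2, all constants depend only on $\tau,\bar\alpha,\phi,d_h$.

\smallskip\noindent\emph{Step 1: comparison with a content-free diagonal.}
The representation in Eq.~\ref{eq:att} did not use Eq.~\ref{eq:diag}. View $x\mapsto o$ as a map from the unit sphere of $E\oplus\R e$ to $L^2$. We construct an output $\tilde o$ whose diagonal logit is content-free, such that $\|\tilde o\|_{C^1}\le C$ and
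\[
\omega:=\sqrt\alpha\,\|o-\tilde o\|_{C^1}\longrightarrow0\qquad\text{as }\delta\to0,
\]
uniformly in $n$, the past and the biases.

Fix a head type. If it sees no earlier token, take $\tilde o=o=x$. Otherwise define, for $j<n$,
\[
u_j=\langle q(x),R_{nj}k_j\rangle,\qquad
\Theta=\log\sum_{j<n}e^{b_{nj}+u_j},\qquad
\bar A_j=e^{b_{nj}+u_j-\Theta},\qquad
\bar o=\sum_{j<n}\bar A_jx_j .
\]
With $s=\langle q(x),R_{nn}k(x)\rangle$ and the logistic function $\sigma$,
\[
o=\bar o+p\,(x-\bar o),\qquad p=\sigma(b_{nn}+s-\Theta).
\]
Let $x$ move with unit velocity $\dot x$, and put $\Xi=\sum_j\bar A_j|k_j|$. Then $|\dot\Theta|\le\tau|q(\dot x)|\,\Xi$ and $|\dot{\bar o}|\le2\tau|q(\dot x)|\,\Xi$.

We bound $\Xi$ independently of $n$. Let $\pi_j\propto e^{b_{nj}}$ be probability weights on $j<n$, and let $t=\tau|q(x)|$, so that $|u_j|\le t|k_j|$. Two uses of Jensen's inequality and the bound $t|k|\le2t^2+|k|^2/8$ give
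\[
e^{\Xi^2/8}\le\frac{\sum_j\pi_je^{t|k_j|+|k_j|^2/8}}{\sum_j\pi_je^{-t|k_j|}}
\le\Big(\sum_j\pi_je^{t|k_j|+|k_j|^2/8}\Big)^2\le e^{4t^2}Y^2,
\qquad Y=\sum_j\pi_je^{|k_j|^2/4}.
\]
So $\Xi^2\le32t^2+16\log Y$, where $Y\ge1$ and $\E Y=2^{d_h/2}$. Every moment of $\Xi$, $\dot\Theta$ and $\dot{\bar o}$ is therefore bounded by a constant. Every $L^r$ norm of $s$ and $\dot s$ is $O(\|R_{nn}\|)$.

We take $\tilde o=\bar o+\tilde p\,(x-\bar o)$, with $\tilde p$ chosen as follows. If $\alpha\le\delta$ or $\|R_{nn}\|\le\delta$, let $\tilde p=\sigma(b_{nn}-\Theta)$. Then
\[
|p-\tilde p|\le|s|,\qquad|\dot p-\dot{\tilde p}|\le|\dot s|+|s||\dot\Theta| .
\]
By H\"older's inequality this head type contributes $O(\sqrt\alpha\,\|R_{nn}\|)$ to $\omega$. Otherwise $a_{nn}\le\delta$, and we let $\tilde p=0$, which masks the diagonal. Then $|\dot p|\le p(|\dot s|+|\dot\Theta|)$, and by Jensen's inequality
\[
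p\le\min\Big\{1,\ \frac\delta{1-\delta}\exp\Big(s-\sum_j\pi_ju_j\Big)\Big\}.
\]
The exponent is bounded in $L^2$. So $p\to0$ in every $L^r$, uniformly, as $\delta\to0$, and H\"older's inequality applies again. The same moment bounds give $\|\tilde o\|_{C^1}\le C$ in both cases.

\smallskip\noindent\emph{Step 2: the block still contracts.}
Let $S$ be the stage of the block that contains attention. It is $\xi\mapsto\xi\oplus\sqrt\alpha\Att(\xi)$ for Post-LN, and the direct sum of $\sqrt\alpha\Att$ and the FFN for Pre-LN. Let $\tilde S$ be the same stage built from $\tilde o$. For matrices in $\mathcal K(u_0/2)$, both act on a geodesically convex cap of unit points with height at least a constant $z_1>0$.

The height of $S\xi$ is the norm of a vector with two components. One is $\sqrt\alpha(o-\Pi o)$. The other is the height of the residual or FFN summand, which is common to $S$ and $\tilde S$, is bounded below, and has a bounded derivative on the cap. It follows that $S-\tilde S$ has supremum norm and Lipschitz constant $O(\omega)$. Thus, for small $\omega$,
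\[
\rho(S\xi,S\xi')\le(1+C\omega)\,\rho(\tilde S\xi,\tilde S\xi')+C\omega\,\rho(\xi,\xi').
\]
The argument of App.~\ref{app:pick} used Eq.~\ref{eq:diag} only in row $n$, so it applies to $\tilde S$. For Pre-LN, $\tilde S$ contracts $\rho$ by a fixed factor. For Post-LN, $\tilde S$ does not increase $\rho$, and the FFN that follows contracts it by a fixed factor. Choosing $\delta$ small, we obtain $\theta<1$ such that
\[
\rho(\T G,\T G')\le\theta\rho(G,G')\qquad\text{for $G,G'\in\mathcal K(u_0/2)$ in one fiber.}
\]

Now let $G^+=(1-\epsilon)G+\epsilon\T G$, and define $G'^+$ likewise. Represent their last tokens by direct sums $\xi^+,\xi'^+$, with heights $z^+,z'^+$. Put $U=(1-\epsilon)\zeta(G)\zeta(G')$ and $V=\epsilon\,\zeta(\T G)\zeta(\T G')$. Then
\[
|\xi^+-\xi'^+|^2\le\rho(G,G')^2(U+\theta^2V),\qquad U+V\le z^+z'^+\le\bar r,\qquad V\ge\epsilon u_0/2 .
\]
Projection on the span does not increase $\rho$, so
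\begin{equation}
\rho(G^+,G'^+)\le(1-c\epsilon)\,\rho(G,G').
\label{eq:averaged}
\end{equation}

\smallskip\noindent\emph{Step 3: induction on the tokens.}
Consider two sequences $G_\ell,G'_\ell$ that eventually lie in $\mathcal K(u_0)$ and satisfy
\[
G_{\ell+1}=(1-\epsilon_\ell)G_\ell+\epsilon_\ell\T G_\ell+o(\epsilon_\ell).
\]
Admissible orbits are of this kind, by Lemma~\ref{lem:height}. Restrict them to the first $n>n_0$ tokens, and suppose that their difference tends to zero on the first $n-1$.

Fix $T>0$. For large $\ell'$, choose $\ell$ with $T\le\sum_{\ell\le j<\ell'}\epsilon_j\le T+1$. Run the recursion without its error term from time $\ell$, starting from two matrices. The first is $G_\ell$. The second has the past of $G_\ell$ and the last row and column of $G'_\ell$. For large $\ell'$ both runs start in $\mathcal K(u_0/2)$, and so they stay there. They share their past, so by Eq.~\ref{eq:averaged} they are $O(e^{-cT})$ apart at time $\ell'$.

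The map $\T$ is smooth at nonsingular matrices, hence Lipschitz on $\mathcal K(u_0/2)$. By Gronwall's inequality the two runs end within $o(1)$ of $G_{\ell'}$ and $G'_{\ell'}$ respectively. Letting $\ell'\to\infty$ and then $T\to\infty$ shows that $G_\ell-G'_\ell\to0$ on the first $n$ tokens. Induction from $n_0$ proves the first assertion.

Finally, Brouwer's theorem gives a fixed point of $\T$ in $\mathcal K(u_0)$. Its first entry is $\bar r$, which is the limit of the first entry of every orbit. If $n_0=1$, we take $G'_\ell$ constant and equal to this fixed point. \qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

In both models the family $G=(1-t)\one\one^\top+tI$ is invariant, and its members are nonsingular for $0<t\le1$. Let $1-u$ be the common cosine after the attention sublayer, and $1-t^+$ the cosine after the block.

\smallskip\noindent\emph{(i)} Here $f(c)=(c+4c^2)/5$ and $\A(G)=(1-0.9t)\one\one^\top$. So
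\[
u=\frac t{2-0.9t},\qquad t^+=1.8u-0.8u^2 .
\]
The slope at $t=0$ is $0.9$, so inputs with small $t$ collapse. If $t\in[0.7,1]$, then $u\in[1/2,1]$ and $t^+\in[0.7,1]$.

\smallskip\noindent\emph{(ii)} Here $f(c)=(c+c^2)/2$. The weight $p=A_{22}=\sigma(\tau\langle q_2,k_2-k_1\rangle)$ has mean $1/2$. With $v=\E[p(1-p)]$, we have $\A(G)_{12}=1-t/2$ and $\A(G)_{22}=1-2vt$. So
\[
u=1-\frac{1-3t/4}{\sqrt{1-vt}},\qquad t^+=\tfrac32u-\tfrac12u^2 .
\]
For fixed $\tau$, $v\to1/4$ as $t\to0$. The slope at $t=0$ is therefore $15/16$, and inputs with small $t$ collapse. On $[1/3,1/2]$, we have $v\to0$ uniformly as $\tau\to\infty$, so $t^+$ tends uniformly to $\frac98t-\frac9{32}t^2$. This function maps $[1/3,1/2]$ onto $[11/32,63/128]$, which lies in its interior. Hence $[1/3,1/2]$ is invariant for all large $\tau$. \qed

\end{document}
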